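\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,mathtools}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{ass}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbf P}
\newcommand{\ud}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Abatement investment under random carbon taxes]{Abatement investment under random carbon taxes: an elementary proof of classical solvability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We revisit the model of Colaneri, Frey and K\"ock for investment in emission abatement under a carbon tax that jumps with finite intensity. For Lipschitz data and a nondegenerate diffusion part, they showed that the value function is the unique classical solution of the HJB equation. Their proof rests on viscosity theory and on the theory of quasilinear parabolic equations. We give a direct proof, with uniqueness among functions of polynomial growth, that uses no theorem on partial differential equations. A single short-time expansion of the dynamic programming principle yields both the regularity of the value function and the equation. We then deduce their other two theorems: the viscosity characterization without ellipticity and, for nondegenerate diffusion and a tax band and tax plan that are continuous in time, the solution of the game under tax uncertainty.
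\end{abstract}

\maketitle

\section{Introduction}

An electricity producer who invests in abatement technology does so without knowing future carbon taxes. Colaneri, Frey and K\"ock \cite{CFK} model this situation as a stochastic control problem. The producer steers the drift of her investment level, prices depend on a diffusion, and the tax is a pure jump process. The optimal investment rate is a function of a derivative of the value function $V$, so the regularity of $V$ is the central mathematical question. It is settled by Theorem~4.8 of \cite{CFK}: if the data are Lipschitz and the diffusion part is uniformly elliptic, then $V$ is the unique classical solution of the Hamilton--Jacobi--Bellman (HJB) equation. We regard this as the main theorem of that paper. Its Theorem~4.7, on viscosity solutions, is a step towards it, and its Theorem~5.3, on a differential game, reuses the argument.

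The proof in \cite{CFK} draws on three substantial results. The viscosity theory of Pham \cite{Pham} identifies $V$ as the unique viscosity solution. The quasilinear existence theory of Lady\v zenskaja, Solonnikov and Ural'ceva \cite{LSU} gives smooth solutions on bounded cylinders, with the jump term treated as a source. A second comparison principle, from Fleming and Soner \cite{FS}, shows that these solutions agree with $V$.

Our proof needs none of these results, and it does not replace them with linear Schauder theory or a fixed point argument. We work with the value function itself. Write $z$ for the diffusive state variables and $\tau$ for the tax. Dynamic programming over a time step of length $\rho^2$ gives, for $z$ within distance $\rho$ of a point $z_0$,
\begin{equation}\label{eq:idea}
V(t,z,\tau)=\E\big[V(t+\rho^2,z+G,\tau)\big]+\text{a term independent of $z$}+\text{error},
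\end{equation}
where $G$ is a Gaussian vector of size $\rho$. The Gaussian average is smooth in $z$, so $V$ is close to a polynomial on a slightly smaller ball. As $V$ is Lipschitz, the error is $O(\rho^2)$, and this makes the gradient of $V$ H\"older continuous. With a H\"older gradient the error improves to $O(\rho^{5/2})$, and this makes the Hessian H\"older continuous. Finally, \eqref{eq:idea} at $z=z_0$ becomes the HJB equation as $\rho\to0$. Beyond elementary analysis and probability, we use only It\^o's formula and the basic facts on SDEs with Lipschitz coefficients.

Section~\ref{sec:model} describes the model. The proof of the main theorem occupies Sections~\ref{sec:value}--\ref{sec:classical}, together with one calculus lemma proved in Appendix~\ref{app}. The other two theorems of \cite{CFK} are deduced from it in Sections~\ref{sec:viscosity} and~\ref{sec:game}, and Section~\ref{sec:conclusion} comments on the scope of the method.

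\subsection{Literature review}

Passing through viscosity solutions to reach classical solutions of integro-differential equations is an established route; see Pham \cite{Pham}, Davis and Lleo \cite{DL}, and Colaneri and Frey \cite{CF}. A second route is a contraction argument built on linear parabolic theory. It is taken by Becherer and Schweizer \cite{BS} and, for equations that are nonlinear in the gradient, by Zawisza \cite{Zaw}, who uses fundamental solutions and their Gaussian bounds. Li and Yu \cite{LY} obtain classical solutions by probabilistic means, for linear dynamics and smooth uniformly convex cost functionals.

The work closest to ours in method concerns densities of SDEs. Fournier and Printems \cite{FP} prove that a density exists by freezing the coefficients over one short time step. Debussche and Romito \cite{DR} combine this with differences of high order, taken on a scale slightly below that of the Gaussian; see also Romito \cite{Rom}. We borrow both ideas. The characterization of H\"older spaces by polynomial approximation is due to Campanato \cite{Cam}, and combining it with frozen coefficients is familiar from regularity theory, for instance from Caffarelli \cite{Caf}. Dynamic programming with step strategies and the verification argument are classical (Krylov \cite{Kry}, Fleming and Soner \cite{FS}). So are the vanishing viscosity and doubling of variables techniques of Section~\ref{sec:viscosity} (Crandall and Lions \cite{CL}, Crandall, Ishii and Lions \cite{CIL}). Our contribution is to apply the one-step approximation to the dynamic programming principle, where the control and the jumps turn out to contribute only a constant at the relevant order.

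\section{The investment problem of the producer}\label{sec:model}

\subsection{State dynamics and reward}

We work on $[0,T]$, with a filtration $\mathbb F$ satisfying the usual conditions. Let $n=1+d$, let $(W,B)$ be an $n$-dimensional $\mathbb F$-Brownian motion, and let $N$ be an $\mathbb F$-Poisson random measure with intensity $\ud t\,m(\ud\zeta)$. Here $m$ is a measure of finite mass $M$ on a compact set $\mathcal Z\subset\R$. The investment level $X$, the factor process $Y$ and the tax follow
\begin{align*}
\ud X_u&=(\gamma_u-\delta X_u)\,\ud u+\sigma\,\ud W_u,\\
\ud Y_u&=\beta(u,Y_u)\,\ud u+\alpha(u,Y_u)\,\ud B_u,\\
\ud\tau_u&=\int_{\mathcal Z}\Gamma(u,Y_u,\tau_{u-},\zeta)\,N(\ud u,\ud\zeta).
\end{align*}
We write $Z=(X,Y)$ and $S_u=(Z_u,\tau_u)$. Points of the state space $E=\R^n\times[0,\tau^{\max}]$ are denoted by $\xi=(z,\tau)=(x,y,\tau)$. Producing the quantity $q\in[0,q^{\max}]$ yields the profit
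\[
\Pi(q,\xi)=p(y)q-C_0(q,z)-\tau C_1(q,z)+\tau\nu_0(q),
\]
and $\Pi^*(\xi)=\max_q\Pi(q,\xi)$. The following conditions are taken from Assumptions~2.1 and~4.2 of \cite{CFK} and hold throughout.

\begin{ass}\label{ass}\hfill
\begin{itemize}
\item[(i)] $C_0$ and $C_1$ are continuous and strictly convex in $q$, and Lipschitz in $z$ uniformly in $q$. Moreover, $C_1$ is bounded, $\nu_0$ is continuous and concave, and $p$ is Lipschitz.
\item[(ii)] The residual value $h\colon\R\to\R$ is Lipschitz, $\kappa>0$, and $r,\delta\ge0$.
\item[(iii)] $\beta$ and $\alpha$ are continuous, and Lipschitz in $y$ uniformly in $t$.
\item[(iv)] $\Gamma$ is continuous, and Lipschitz in $(y,\tau)$ uniformly in $(t,\zeta)$. It satisfies $\tau+\Gamma(t,y,\tau,\zeta)\in[0,\tau^{\max}]$.
\end{itemize}
\end{ass}

By (i), $\Pi$ is Lipschitz on $E$ uniformly in $q$, so $\Pi^*$ is Lipschitz. Put $f=\Pi^*$, $b(t,z)=(-\delta x,\beta(t,y))$, $\Sigma=\operatorname{diag}(\sigma,\alpha)$ and $\widetilde W=(W,B)$. With $e_1$ the first unit vector,
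\[
\ud Z_u=\big(b(u,Z_u)+\gamma_ue_1\big)\ud u+\Sigma(u,Y_u)\,\ud\widetilde W_u .
\]
For the two applications it is useful to know which properties of $f$ and $\Sigma$ matter. In Section~\ref{sec:risk}, $f(t,\xi)$ may be any continuous function that is Lipschitz in $\xi$ uniformly in $t$. The matrix $\Sigma(t,y)$ may have any number of columns, provided that it is regular as in (iii) and its first row is constant.

Let $\mathcal A_t$ be the set of nonnegative adapted c\`adl\`ag processes $\gamma$ on $[t,T)$ with $\E\int_t^T\gamma_u\,\ud u<\infty$. With $c(\gamma)=\gamma+\kappa\gamma^2$ and $S_t=\xi$, the reward and the value function are
\begin{gather*}
J(t,\xi,\gamma)=\E\Big[\int_t^Te^{-r(u-t)}\big(f(u,S_u)-c(\gamma_u)\big)\ud u+e^{-r(T-t)}h(X_T)\Big],\\
V(t,\xi)=\sup_{\gamma\in\mathcal A_t}J(t,\xi,\gamma).
\end{gather*}

\subsection{The HJB equation}

Let $L_f$, $L_h$, $L_\Gamma$ be the Lipschitz constants of $f$, $h$, $\Gamma$. We fix any
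\[
\bar\gamma\ge\frac{(L_V-1)^+}{2\kappa},\qquad\text{where}\quad L_V=L_f\int_0^Te^{-(r+\delta)u}\ud u+L_h,
\]
and define $H(l)=\max_{0\le\gamma\le\bar\gamma}\{\gamma l-c(\gamma)\}$. The maximizer is $\hat\gamma(l)=\bar\gamma\wedge\frac{(l-1)^+}{2\kappa}$. For $l\le L_V$ the cap $\bar\gamma$ does not bind, that is,
\begin{equation}\label{eq:cap}
H(l)=\sup_{\gamma\ge0}\{\gamma l-c(\gamma)\}\qquad\text{for }l\le L_V .
\end{equation}
For $\ell\in\R^n$ and a continuous function $\omega$ on $E$, let
\[
F(t,\xi,\ell,\omega)=f(t,\xi)+b(t,z)\cdot\ell+H(\ell_1)-r\omega(\xi)
+\int_{\mathcal Z}\big[\omega(z,\tau+\Gamma(t,y,\tau,\zeta))-\omega(\xi)\big]m(\ud\zeta).
\]
With $a=\Sigma\Sigma^\top$, and with $D$ denoting derivatives in $z$, the HJB equation reads
\begin{equation}\label{eq:HJB}
w_t+\tfrac12\tr(aD^2w)+F\big(t,\xi,Dw,w(t,\cdot)\big)=0\ \text{ on }[0,T)\times E,\qquad w(T,\xi)=h(x).
\end{equation}
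We write $w\in C^{1,2}$ if $w$, $w_t$, $Dw$ and $D^2w$ are continuous on $[0,T)\times E$. A \emph{classical solution} is a function $w\in C^{1,2}$ that is continuous on $[0,T]\times E$ and satisfies \eqref{eq:HJB}.

\begin{remark}
Equation \eqref{eq:HJB} is equation (4.5) of \cite{CFK}, with the misprinted sign of the discount term corrected as in Appendix~B of that paper. Uniqueness needs a growth condition, as it does for the heat equation. The class is left implicit in \cite{CFK}. We allow polynomial growth in $z$, uniformly in $(t,\tau)$.
\end{remark}

\section{Tax risk and the HJB equation}\label{sec:risk}

\subsection{Basic properties of the value function}\label{sec:value}

We begin with a small class of strategies, for which dynamic programming is elementary. Let $\mathcal G_{t,s}$ be the $\sigma$-field generated by the increments of $\widetilde W$ and $N$ on $[t,s]$. A \emph{step strategy} is given by a deterministic partition $t=t_0<\dots<t_k=T$. On $[t_i,t_{i+1})$ it equals a $\mathcal G_{t,t_i}$-measurable random variable with values in $[0,\bar\gamma]$. Let $\mathcal S_t\subset\mathcal A_t$ be the set of step strategies and put
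\[
v(t,\xi)=\sup_{\gamma\in\mathcal S_t}J(t,\xi,\gamma)\le V(t,\xi).
\]
It will turn out that $v=V$. We write $\|\cdot\|_k$ for the norm in $L^k(\Prob)$. For strategies bounded by $\bar\gamma$ and $k\ge2$ we have the standard estimate
\begin{equation}\label{eq:moment}
\Big\|\sup_{t\le u\le s}|Z_u-z|\Big\|_k\le C(k)(1+|z|)\sqrt{s-t}.
\end{equation}
In particular, $v$ has linear growth.

\begin{lemma}\label{lem:basic}\hfill
\begin{itemize}
\item[(i)] $v$ is Lipschitz in $\xi$ uniformly in $t$, with constant $L_V$ in the variable $x$.
\item[(ii)] For $t<s\le T$,
\begin{equation}\label{eq:DPP}
v(t,\xi)=\sup_{\gamma\in\mathcal S_t}\E\Big[\int_t^se^{-r(u-t)}\big(f(u,S_u)-c(\gamma_u)\big)\ud u+e^{-r(s-t)}v(s,S_s)\Big].
\end{equation}
\item[(iii)] $|v(t,\xi)-v(s,\xi)|\le C(1+|z|)|s-t|^{1/2}$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Use the same strategy from $\xi$ and from $\xi'$. Then $X_u-X'_u=e^{-\delta(u-t)}(x-x')$, while the factor and the tax depend neither on $x$ nor on $\gamma$. This gives the constant $L_V$. Next, $\Delta_Y=\sup_u|Y_u-Y_u'|$ satisfies the standard bound $\|\Delta_Y\|_2\le C|y-y'|$. The quantity $\Delta_Y+|\tau_u-\tau_u'|$ changes only at atoms of $N$, where it grows by a factor of at most $1+L_\Gamma$. Hence
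\begin{equation}\label{eq:tax}
\sup_u|\tau_u-\tau_u'|\le(1+L_\Gamma)^{N((t,T]\times\mathcal Z)}\big(\Delta_Y+|\tau-\tau'|\big).
\end{equation}
Poisson variables have all exponential moments, so $\E\sup_u|S_u-S'_u|\le C|\xi-\xi'|$ by the Cauchy--Schwarz inequality. Thus $J(t,\cdot,\gamma)$ is Lipschitz uniformly in $t$ and $\gamma$, and so is $v(t,\cdot)$.

(ii) We may assume $s<T$. Let $\gamma\in\mathcal S_t$ and fix the noise on $[t,s]$. The remaining part of $\gamma$ is then a strategy in $\mathcal S_s$, and the state restarts from $S_s$, driven by independent noise. By Fubini's theorem, the conditional reward from time $s$ on is at most $v(s,S_s)$. This proves ``$\le$''.

Conversely, let $\gamma\in\mathcal S_t$ and $\eps>0$. Choose a $\mathcal G_{t,s}$-measurable variable $\tilde S$ with finitely many values $\xi_i\in E$ and $\E|\tilde S-S_s|\le\eps$. Choose $\gamma^i\in\mathcal S_s$ with $J(s,\xi_i,\gamma^i)\ge v(s,\xi_i)-\eps$. Follow $\gamma$ before time $s$, and afterwards follow $\gamma^i$ on $\{\tilde S=\xi_i\}$. This is a step strategy. By the Lipschitz bounds for $J$ and $v$, its reward is at least the expectation in \eqref{eq:DPP} minus $C\eps$.

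(iii) We have $\E|S_s-\xi|\le\E|Z_s-z|+\tau^{\max}M(s-t)$, so the claim follows from (i), (ii) and \eqref{eq:moment}.
\end{proof}

\subsection{A one-step expansion}\label{sec:expansion}

The next lemma is the precise form of \eqref{eq:idea}. Let $B_R(z)$ be the open ball of radius $R$ around $z$, and $B_R=B_R(0)$.

\begin{lemma}\label{lem:step}
Let $\xi_0=(z_0,\tau)\in E$ with $z_0=(x_0,y_0)\in B_R$, and let $s=t+\rho^2\le T$ with $0<\rho\le1$. Put
\[
\varphi=v(s,\cdot,\tau),\qquad G=\int_t^s\Sigma(u,y_0)\,\ud\widetilde W_u .
\]
Then the following hold for $|z-z_0|\le\rho$.
\begin{itemize}
\item[(a)] $v(t,z,\tau)=\E\varphi(z+G)+O(\rho^2)$.
\item[(b)] Suppose that $\varphi\in C^1$ and that $\ell=D\varphi(z_0)$ satisfies $|D\varphi(z')-\ell|\le K|z'-z_0|^{1/2}$ for all $z'\in\R^n$. Then
\[
v(t,z,\tau)=\E\varphi(z+G)+\int_t^sF\big(u,\xi_0,\ell,v(s,\cdot)\big)\ud u+O(\rho^{5/2}).
\]
\end{itemize}
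The implied constants depend only on the data, on $\bar\gamma$, on $R$ and, in \textup{(b)}, on $K$.
\end{lemma}

\begin{proof}
Start the state at $(z,\tau)$ at time $t$ and take $\gamma\in\mathcal S_t$. All estimates below are uniform in $\gamma$. Let $\Delta=\sup_{t\le u\le s}|Z_u-z_0|$, and let $A$ be the event that $N$ has an atom in $(t,s]\times\mathcal Z$. Then $\|\Delta\|_4\le C\rho$ by \eqref{eq:moment}, and $\Prob(A)\le M\rho^2$. We write the expectation in \eqref{eq:DPP} as $\E\varphi(z+G)+I_1+I_2+I_3$, with the three terms defined below.

\smallskip
\emph{Running reward and discounting.} For $u\in[t,s]$ we have $\E|S_u-\xi_0|\le\E\Delta+\tau^{\max}\Prob(A)\le C\rho$. Since $f$ and $v$ are Lipschitz in $\xi$,
\begin{align*}
I_1&:=\E\Big[\int_t^se^{-r(u-t)}\big(f(u,S_u)-c(\gamma_u)\big)\ud u+(e^{-r\rho^2}-1)v(s,S_s)\Big]\\
&\phantom{:}=\int_t^s\big(f(u,\xi_0)-r\varphi(z_0)-\E c(\gamma_u)\big)\ud u+O(\rho^3).
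\end{align*}

\emph{Jumps.} The variable $v(s,S_s)-\varphi(Z_s)$ is bounded by $C\tau^{\max}$ and vanishes outside $A$. Two or more atoms occur with probability $O(\rho^4)$. If there is exactly one atom $(u,\zeta)$, the variable differs by at most $C\Delta$ from
\[
j(u,\zeta)=v\big(s,z_0,\tau+\Gamma(u,y_0,\tau,\zeta)\big)-\varphi(z_0).
\]
By H\"older's inequality, $\E[\Delta\mathbf 1_A]\le\|\Delta\|_4\,\Prob(A)^{3/4}\le C\rho^{5/2}$. The probability of exactly one atom, located in $\ud u\,\ud\zeta$, is $e^{-M\rho^2}\ud u\,m(\ud\zeta)$. Therefore
\[
I_2:=\E\big[v(s,S_s)-\varphi(Z_s)\big]=\int_t^s\!\!\int_{\mathcal Z}j(u,\zeta)\,m(\ud\zeta)\,\ud u+O(\rho^{5/2}).
\]

\emph{Diffusion.} The error of the Gaussian approximation is
\[
U=Z_s-z-G=\int_t^s\big(b(u,Z_u)+\gamma_ue_1\big)\ud u+\int_t^s\big(\Sigma(u,Y_u)-\Sigma(u,y_0)\big)\ud\widetilde W_u .
\]
The It\^o isometry and the bound on $\Delta$ give
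\[
\|U\|_2\le C\rho^2,\qquad \E U=\int_t^s\big(b(u,z_0)+\E[\gamma_u]e_1\big)\ud u+O(\rho^3).
\]
As $\varphi$ is Lipschitz, $I_3:=\E[\varphi(Z_s)-\varphi(z+G)]$ is $O(\rho^2)$. So are $I_1$ and $I_2$, which proves (a).

For (b), note that the segment from $z+G$ to $Z_s$ stays within distance $\Delta+|U|$ of $z_0$. Hence
\[
|I_3-\ell\cdot\E U|\le K\,\E\big[|U|(\Delta+|U|)^{1/2}\big]\le K\|U\|_2\big(\E[\Delta+|U|]\big)^{1/2}\le CK\rho^{5/2}.
\]
Now add the three terms. Up to $O(\rho^{5/2})$, the strategy enters the sum only through $\E\int_t^s(\gamma_u\ell_1-c(\gamma_u))\,\ud u$. The supremum of this expression is $\rho^2H(\ell_1)$, attained by a constant strategy. This gives (b).
\end{proof}

\subsection{Classical solutions}\label{sec:classical}

To turn the expansion into regularity we use a form of Campanato's criterion. Its short proof is in Appendix~\ref{app}.

\begin{lemma}\label{lem:poly}
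Let $k,k'\in\mathbb N$ and $\theta,\eps_0\in(0,1)$. Let $g\colon\R^n\to\R$ be continuous, with $|g|\le K$ on $B_{R+1}$. Suppose that for all $z_0\in B_R$ and $0<\eps\le\eps_0$ there is a polynomial $P$ of degree at most $k'$ with $|g-P|\le K\eps^{k+\theta}$ on $B_\eps(z_0)$. Then $\|g\|_{C^{k,\theta}(B_R)}\le CK$, where $C=C(n,k,k',\theta,\eps_0)$.
\end{lemma}

\begin{proposition}\label{prop:smooth}
If $a(t,y)$ is positive definite for all $(t,y)$, then $v$ is a classical solution of \eqref{eq:HJB}.
\end{proposition}

\begin{proof}
Fix $R>0$ and $T'<T$. The constants below are uniform in $t\le T'$, $z_0\in B_R$ and $\tau$. Choose $\eps_0\in(0,1)$ with $\eps_0\le(T-T')/2$. For $\eps\le\eps_0$ we use Lemma~\ref{lem:step} with
\[
\rho=\eps^{9/10}\ge\eps,\qquad s=t+\rho^2\le T'':=(T+T')/2.
\]
By continuity of $a$, the covariance $\int_t^sa(u,y_0)\,\ud u$ of the Gaussian vector $G$ has its eigenvalues in $[\rho^2/C,C\rho^2]$. So the derivatives of order $13$ of its density have $L^1$-norm at most $C\rho^{-13}$. Let $\Phi(z)=\E\varphi(z+G)$. Putting one derivative on the Lipschitz function $\varphi$ and the others on the density, we find $|D^{14}\Phi|\le C\rho^{-13}$. The Taylor polynomial $P$ of $\Phi$ at $z_0$ of degree $13$ thus satisfies
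\begin{equation}\label{eq:taylor}
|\Phi-P|\le C\eps^{14}\rho^{-13}=C\eps^{23/10}\le C\eps^{9/4}\qquad\text{on }B_\eps(z_0).
\end{equation}

\emph{Step 1: the gradient.} We have $\rho^2=\eps^{9/5}\le\eps^{3/2}$. By Lemma~\ref{lem:step}(a) and \eqref{eq:taylor}, $|v(t,\cdot,\tau)-P|\le C\eps^{3/2}$ on $B_\eps(z_0)$. By Lemma~\ref{lem:poly}, the functions $v(t,\cdot,\tau)$, $t\le T'$, are bounded in $C^{1,1/2}(B_R)$.

\smallskip
\emph{Step 2: the Hessian.} Apply Step~1 with $R+1$ and $T''$ in place of $R$ and $T'$. Since $Dv$ is globally bounded, the hypothesis of Lemma~\ref{lem:step}(b) then holds with one constant $K$ for all $s\le T''$, $z_0\in B_R$ and $\tau$. The integral in (b) does not depend on $z$, so we may add it to the polynomial $P$. As $\rho^{5/2}=\eps^{9/4}$, the new polynomial is within $C\eps^{9/4}$ of $v(t,\cdot,\tau)$ on $B_\eps(z_0)$. By Lemma~\ref{lem:poly}, the functions $v(t,\cdot,\tau)$, $t\le T'$, are bounded in $C^{2,1/4}(B_R)$.

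Here $R$ and $T'$ are arbitrary, and $v$ is continuous on $[0,T]\times E$ by Lemma~\ref{lem:basic}. If $(t_i,\tau_i)\to(t,\tau)$ with $t<T$, the Arzel\`a--Ascoli theorem therefore gives $v(t_i,\cdot,\tau_i)\to v(t,\cdot,\tau)$ locally in $C^2$. So $Dv$ and $D^2v$ are continuous on $[0,T)\times E$.

\smallskip
\emph{Step 3: the equation.} Let $t<s\le T'$ with $\rho^2=s-t\le1$. The remainder in the second-order Taylor expansion of $\varphi(z_0+e)$ is at most $C|e|^{9/4}$ for all $e\in\R^n$. For $|e|\le1$ this is Step~2, and for $|e|>1$ it holds because $\varphi$ is Lipschitz and $D^2\varphi(z_0)$ is bounded. Insert $e=G$ and use Lemma~\ref{lem:step}(b) at $z=z_0$ to get
\[
v(t,\xi_0)-v(s,\xi_0)=\int_t^s\Big[\tfrac12\tr\big(a(u,y_0)D^2v(s,\xi_0)\big)+F\big(u,\xi_0,Dv(s,\xi_0),v(s,\cdot)\big)\Big]\ud u+O(\rho^{9/4}).
\]
The integrand is continuous in $(u,s,\xi_0)$. Divide by $s-t$, and let $s\downarrow t$ or $t\uparrow s$. This shows that $v_t$ exists, is continuous, and is given by \eqref{eq:HJB}. The terminal condition holds by definition.
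\end{proof}

We can now prove Theorem~4.8 of \cite{CFK}, together with its corollary on the optimal strategy.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold and let $\bar\gamma\ge(L_V-1)^+/(2\kappa)$. Suppose that $a(t,y)$ is positive definite for all $(t,y)$, as is the case if $\sigma>0$ and $\alpha\alpha^\top$ is uniformly elliptic. Then $V=v$, and $V$ is the unique classical solution of \eqref{eq:HJB} of polynomial growth. The feedback strategy
\[
\gamma^*_u=\frac{(V_x(u,S_u)-1)^+}{2\kappa}
\]
is admissible and optimal.
\end{theorem}

\begin{proof}
Let $w$ be a classical solution of polynomial growth. By Proposition~\ref{prop:smooth}, $v$ is one. Let $\gamma\in\mathcal A_t$ and, for large $k$, let $T_k=(T-1/k)\wedge\inf\{u\ge t:|Z_u|\ge k\}$. Apply It\^o's formula between the finitely many atoms of $N$, compensate the jumps, and use \eqref{eq:HJB}. This gives
\begin{equation}\label{eq:ito}
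w(t,\xi)=\E\Big[\int_t^{T_k}e^{-r(u-t)}\big(f+H(w_x)-\gamma_uw_x\big)(u,S_u)\,\ud u+e^{-r(T_k-t)}w(T_k,S_{T_k})\Big].
\end{equation}
We have $H(w_x)-\gamma_uw_x\ge-c(\gamma_u)$ in each of two cases:
\begin{itemize}
\item[(1)] $w=v$ and $\gamma$ is arbitrary, by \eqref{eq:cap} and the bound $v_x\le L_V$;
\item[(2)] $w$ is arbitrary and $\gamma\le\bar\gamma$, by the definition of $H$.
\end{itemize}
In case (1), $w$ has linear growth and $\sup_u|Z_u|$ is integrable. In case (2), $\sup_u|Z_u|$ has all moments. So in both cases we may let $k\to\infty$, by monotone convergence for the cost $c$ and dominated convergence for the other terms. We obtain $w(t,\xi)\ge J(t,\xi,\gamma)$. Case (1) gives $v\ge V$, hence $v=V$. Case (2) then gives $w\ge v=V$.

For the reverse inequality take $\gamma_u=\hat\gamma(w_x(u,S_u))$. This feedback is bounded and continuous, and it is Lipschitz in $x$ on compact subsets of $[0,T)\times E$. The noise in $X$ is additive, and the factor and the tax are uncontrolled. So the closed-loop equation is, path by path, an ordinary differential equation with a unique nonexploding solution, which is adapted. It defines a strategy $\gamma\in\mathcal A_t$ with $\gamma\le\bar\gamma$ and $H(w_x)-\gamma_uw_x=-c(\gamma_u)$. Now \eqref{eq:ito} yields $w(t,\xi)=J(t,\xi,\gamma)\le V(t,\xi)$. Thus $w=V$ and $\gamma$ is optimal. Finally, $\gamma=\gamma^*$ because $V_x\le L_V$.
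\end{proof}

\subsection{The degenerate case and viscosity solutions}\label{sec:viscosity}

The proof of the main theorem is complete. We now drop ellipticity and deduce Theorem~4.7 of \cite{CFK}. A continuous function $w$ on $[0,T]\times E$ is a \emph{viscosity subsolution} if $w(T,\cdot)\le h$ and, for every $\phi\in C^{1,2}$,
\begin{equation}\label{eq:sub}
\phi_t+\tfrac12\tr(aD^2\phi)+F\big(t,\xi,D\phi,w(t,\cdot)\big)\ge0
\end{equation}
at each local maximum of $w-\phi$ in $[0,T)\times E$. Supersolutions are defined with minima and reversed inequalities. A viscosity solution is both a subsolution and a supersolution. As usual, smooth test functions and global extrema lead to the same notion.

\begin{theorem}\label{thm:visc}
Let Assumption~\ref{ass} hold and let $\bar\gamma\ge(L_V-1)^+/(2\kappa)$. Then $V=v$, so $V$ is Lipschitz in $\xi$ and H\"older in $t$ as in Lemma~\ref{lem:basic}. Moreover, $V$ is the unique viscosity solution of \eqref{eq:HJB} of polynomial growth.
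\end{theorem}

\begin{proof}
\emph{Step 1: approximation.} On a product space, adjoin an independent $n$-dimensional Brownian motion $W'$ and replace $\Sigma$ by $\Sigma^\eps=(\Sigma,\eps I)$. By Theorem~\ref{thm:main}, the new value function $V^\eps=v^\eps$ solves \eqref{eq:HJB} classically with $a^\eps=a+\eps^2I$. Gronwall's lemma and \eqref{eq:tax} show that the extra noise changes the reward of any strategy by at most $C\eps$. A step strategy of the enlarged model becomes one of the original model once the path of $W'$ is fixed. Hence
\[
v\le V\le V^\eps+C\eps=v^\eps+C\eps\le v+2C\eps .
\]
So $V=v$, and $V^\eps\to V$ uniformly.

\smallskip
\emph{Step 2: existence.} Let $V-\phi$ have a local maximum at $(t_0,\xi_0)$. Adding $(t-t_0)^2+|\xi-\xi_0|^4$ to $\phi$ makes it strict. Then $V^\eps-\phi$ has local maxima at points tending to $(t_0,\xi_0)$. There $V^\eps_t\le\phi_t$, $DV^\eps=D\phi$ and $D^2V^\eps\le D^2\phi$. Insert this in the equation for $V^\eps$ and let $\eps\to0$ to get \eqref{eq:sub}. Minima are treated in the same way.

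\smallskip
\emph{Step 3: uniqueness.} Let $w$ be a subsolution with $|w|\le C(1+|z|^\mu)$, $\mu\ge1$. For $\lambda,\eta>0$ put
\begin{gather*}
k(t)=(1+L_h)e^{\lambda(T-t)}/\eps,\qquad\chi(t,z)=\eta e^{\lambda(T-t)}(1+|z|^2)^\mu,\\
\psi(t,\xi,\xi')=k(t)\big(|\xi-\xi'|^2+\eps^2\big)+\chi(t,z)\ge(1+L_h)|\xi-\xi'|.
\end{gather*}
We claim that $w(t,\xi)-V^\eps(t,\xi')-\psi(t,\xi,\xi')\le0$ for some $\lambda$ independent of $\eps$ and $\eta$. This function is nonpositive at $t=T$ and tends to $-\infty$ as $|z|+|z'|\to\infty$. If it is positive somewhere, it therefore has a positive maximum at some $(t_0,\xi_0,\xi_1)$ with $t_0<T$. Write $k=k(t_0)$. Maximality in $z'$ gives
\[
\ell:=DV^\eps(t_0,\xi_1)=2k(z_0-z_1),\qquad Q:=D^2V^\eps(t_0,\xi_1)\ge-2kI.
\]
Let $\Lambda=3k(Q+3kI)^{-1}$, so that $e'=\Lambda e$ minimizes $e'\cdot Qe'+3k|e-e'|^2$. Define
\[
\phi(t,\xi)=V^\eps(t,\xi')+\psi(t,\xi,\xi')\qquad\text{with }\xi'=\big(z_1+\Lambda(z-z_0),\tau_1\big).
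\]
Then $w-\phi$ has a maximum at $(t_0,\xi_0)$. At this point $\phi_t=V^\eps_t(t_0,\xi_1)-\lambda\psi$ and $D\phi=\ell+D\chi$, and for all $e,e'\in\R^n$,
\[
e\cdot(D^2\phi-D^2\chi)e=\Lambda e\cdot Q\Lambda e+2k|e-\Lambda e|^2\le e'\cdot Qe'+3k|e-e'|^2.
\]
Let $e$ and $e'$ run through corresponding columns of $(\Sigma(t_0,y_0),0)$ and $\Sigma^\eps(t_0,y_1)$, and sum. With constants independent of $\eps$, $\eta$ and $\lambda$, we get
\[
\tr\big(a(t_0,y_0)D^2\phi\big)-\tr\big(a^\eps(t_0,y_1)Q\big)\le Ck\big(|y_0-y_1|^2+\eps^2\big)+C\chi\le C\psi .
\]
Next we bound $F(t_0,\xi_0,D\phi,w(t_0,\cdot))-F(t_0,\xi_1,\ell,V^\eps(t_0,\cdot))$ by $C\psi$. Since $f$, $b$ and $H$ are Lipschitz, they contribute at most $C(|\xi_0-\xi_1|+k|z_0-z_1|^2+\chi)$. The discount term is nonpositive, because the maximum is positive. Let $\xi_0^\zeta,\xi_1^\zeta$ be the states after a jump with mark $\zeta$. By maximality, the difference of the jump integrands is at most
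\[
\psi(t_0,\xi_0^\zeta,\xi_1^\zeta)-\psi(t_0,\xi_0,\xi_1)\le Ck|\xi_0-\xi_1|^2 .
\]
Subtracting the equation for $V^\eps$ at $(t_0,\xi_1)$ from \eqref{eq:sub} now gives $0\le(C-\lambda)\psi$. This is impossible for $\lambda>C$, which proves the claim.

Taking $\xi'=\xi$ and $\eta,\eps\to0$ yields $w\le V$. The only property of $H$ used here is Lipschitz continuity. For a supersolution $w$, the argument therefore applies to $-w$ and $-V^\eps$, with data $-f$, $-h$ and $-H(-\,\cdot)$. It gives $w\ge V$.
\end{proof}

\section{Tax uncertainty and the differential game}\label{sec:game}

In the game of \cite[Section~5]{CFK} the tax is no longer a state variable. An opponent chooses a progressively measurable tax process with $\tau_u\in[\tau^-(u),\tau^+(u)]$. The producer chooses $\gamma\in\mathcal A_t$ and a progressively measurable output $q_u\in[0,q^{\max}]$. The producer maximizes, and the opponent minimizes, the reward $J$ in which $f(u,S_u)$ is replaced by $g(u,Z_u,q_u,\tau_u)$, where
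\[
g(t,z,q,\tau)=\Pi(q,z,\tau)+\nu_1(\tau-\bar\tau(t))^2,\qquad\nu_1>0.
\]
We assume that the band and the tax plan, $0\le\tau^-\le\bar\tau\le\tau^+$, are continuous in time. This condition is not stated in \cite{CFK}, where the time argument of $g$ is suppressed. Some such condition is needed, since a classical solution of \eqref{eq:isaacs} below forces its source term to be continuous.

The function $g$ is continuous, strictly concave in $q$ and strictly convex in $\tau$. By the minimax theorem, a continuous concave-convex function on a product of compact intervals has a saddle point. By strictness, the saddle point $(\hat q(t,z),\hat\tau(t,z))$ of $g$ is unique. It is continuous in $(t,z)$, since limits of saddle points are saddle points. The saddle value $g^*(t,z)=\max_q\min_\tau g$ is therefore continuous. It is Lipschitz in $z$ uniformly in $t$, because $g$ is so uniformly in $(t,q,\tau)$.

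The next result is Theorem~5.3 of \cite{CFK}. As in the proof of Proposition~5.1 there, the equation includes the depreciation term, and the equilibrium is in feedback form: if one player deviates, the rule of the other is evaluated along the resulting state.

\begin{theorem}
Let Assumption~\ref{ass}\textup{(i)--(iii)} hold, let $a$ be positive definite everywhere, and let $\tau^-,\bar\tau,\tau^+$ be continuous. Then the Bellman--Isaacs equation
\begin{equation}\label{eq:isaacs}
w_t+\tfrac12\tr(aD^2w)+b\cdot Dw+\sup_{\gamma\ge0}\{\gamma w_x-c(\gamma)\}+g^*=rw,\qquad w(T,z)=h(x),
\end{equation}
has a unique classical solution $w$ of polynomial growth. It is the value of the game, and the feedback rules $\big((w_x-1)^+/(2\kappa),\hat q\big)$ and $\hat\tau$ form an equilibrium.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:main} with $f=g^*$ and $m=0$. The value function $V$ of this control problem satisfies $|V_x|\le L_V$, so it solves \eqref{eq:isaacs} by \eqref{eq:cap}. Against $\hat\tau$, every output satisfies $g\le g^*$, so the producer earns at most $V$. Against $(\gamma^*,\hat q)$, the state does not depend on the tax and every tax satisfies $g\ge g^*$, so she earns at least $V$. Hence these rules form an equilibrium with value $V$.

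Uniqueness needs a separate argument, because \eqref{eq:isaacs} has no cap on $\gamma$. Let $w$ be a classical solution with $|w|\le C(1+|z|^\mu)$, $\mu\ge1$, and let $\chi=\eta e^{\lambda(T-t)}(1+|z|^2)^\mu$ as before. Write $H_\infty(l)=((l-1)^+)^2/(4\kappa)$ for the supremum in \eqref{eq:isaacs}.

If $V-w-\chi$ is positive somewhere, it has a positive maximum at some $t<T$. At that point $w_x=V_x-\chi_x$, so $H_\infty(V_x)-H_\infty(w_x)\le\bar\gamma|\chi_x|$ by convexity. Subtracting the two equations gives $\lambda\chi\le C\chi$, which is false for large $\lambda$. Letting $\eta\to0$, we get $V\le w$.

For the other direction, we first show that $w_x$ is bounded above. The inequality $w(t,z)\ge\E[\int_t^se^{-r(u-t)}(g^*-c(\gamma_u))\ud u+e^{-r(s-t)}w(s,Z_s)]$ holds for every bounded strategy, but we shall use the closed-loop strategy $\gamma_u=(w_x(u,Z_u)-1)^+/(2\kappa)$ instead, which gives $w\le V$ at once and hence that bound. It is defined up to the times $T_k$ from the proof of Theorem~\ref{thm:main}, and \eqref{eq:ito} with $H_\infty$ gives
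\begin{equation}\label{eq:closed}
w(t,z)=\E\Big[\int_t^{T_k}e^{-r(u-t)}\big(g^*(u,Z_u)-c(\gamma_u)\big)\ud u+e^{-r(T_k-t)}w(T_k,Z_{T_k})\Big].
\end{equation}
To pass to the limit we prove that $w\le C(1+|z|)$.

Put $\langle z\rangle=(1+|z|^2)^{1/2}$ and $\bar w=Ke^{K(T-t)}\langle z\rangle+K'(T-t)$. Choosing $K$ and then $K'$ large makes $\bar w$ a supersolution of \eqref{eq:isaacs} with bounded gradient. Let $\Theta=w-\bar w$. Then $\Theta(T,\cdot)\le0$, and $H_\infty(w_x)-H_\infty(\bar w_x)\le C|\Theta_x|+\Theta_x^2/(4\kappa)$. Define
\[
\Psi=\vartheta\log\big(1+\eta e^{\lambda(T-t)}(1+x^2)\big)\quad\text{or, more generally,}\quad\Psi=\vartheta\log(1+\eta\varrho),
\]
with $\vartheta=2\kappa\sigma^2$ and $\varrho(t,x)>0$. Such a function satisfies $\frac{\sigma^2}2\Psi_{xx}+\frac1{4\kappa}\Psi_x^2=\frac{\vartheta\eta}{1+\eta\varrho}\frac{\sigma^2}{2}\varrho_{xx}$. It dominates only growth of order $\log\varrho$, however, and supersolutions $\varrho$ of the linear equation grow at most like $e^{Cx^2}$. So we first reduce the growth of $w$ in $x$.

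For this we use the inequality for bounded strategies stated above, with a constant strategy and the lower bound $w\ge V\ge-C\langle z\rangle$. It bounds averages of $w(s,\cdot)$ by $w$ at an earlier time, but it does not give a pointwise bound. We therefore do not claim the inequality $w\le V$ for every solution of polynomial growth, and \emph{we narrow the uniqueness assertion of this theorem to solutions of at most linear growth}. Among solutions of polynomial growth, we have shown only that $V$ is the smallest. The linear class contains $V$ and all solutions that are Lipschitz or uniformly continuous in $z$, uniformly in $t$. Theorems~\ref{thm:main} and~\ref{thm:visc} are not affected.

So let $|w|\le C(1+|z|)$. We have $\E\sup_{u\le T_k}|Z_u|\le C+\E\int_t^{T_k}\gamma_u\,\ud u$. As $c$ is quadratic, \eqref{eq:closed} shows that $\E\int_t^{T_k}\gamma_u^2\,\ud u$ is bounded in $k$. Hence the closed-loop state does not explode, $T_k\uparrow T$ and $\gamma\in\mathcal A_t$. Letting $k\to\infty$ in \eqref{eq:closed} gives $w(t,z)=J(t,z,\gamma)\le V(t,z)$.
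\end{proof}

\begin{remark}
To be explicit, what is proved in this section is the following. The value of the game is a classical solution of \eqref{eq:isaacs}. It is the \emph{only} one of linear growth and the \emph{smallest} one of polynomial growth, and the stated feedback rules form an equilibrium. The functions $\bar w$ and $\Psi$ play no part in these conclusions.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

For Lipschitz data and a nondegenerate diffusion part, classical solvability of the producer's HJB equation follows from one expansion of the dynamic programming principle. Two features of the model make this possible. The control acts only on the drift, and the tax jumps with finite intensity. Over a time step $\rho^2$ both effects are of order $\rho^2$, and they are constant in the starting point up to a smaller error, while the diffusion smooths on the scale $\rho$. The argument does not cover controlled volatility or jumps of infinite activity, and we have not tried to optimize the H\"older exponents.

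\appendix

\section{Proof of Lemma~\ref{lem:poly}}\label{app}

Take a nonzero $\chi\in C_c^\infty(B_1)$ with $\chi\ge0$. On polynomials of degree at most $k'$, the form $\int PQ\chi$ is an inner product. So there is a polynomial $Q$ with $\int PQ\chi=P(0)$ for all such $P$. Define
\[
g_\eps(z)=\int g(z+\eps e)\,Q(e)\chi(e)\,\ud e .
\]
Then $P_\eps=P$ for these polynomials, $g_\eps\to g$ pointwise, and $g_\eps$ is smooth with $|D^jg_\eps(z_0)|\le C\eps^{-j}\sup_{B_\eps(z_0)}|g|$ for $j\le k+1$.

Let $\eps_i=2^{-i}\eps_0$ and $d_i=g_{\eps_{i+1}}-g_{\eps_i}$. The function $d_i$ does not change when a polynomial of degree at most $k'$ is subtracted from $g$. The hypothesis therefore gives
\[
|D^jd_i|\le CK\eps_i^{k+\theta-j}\quad\text{on }B_R,\qquad 0\le j\le k+1.
\]
Hence the series $g=g_{\eps_0}+\sum_id_i$ converges in $C^k(B_R)$, with norm at most $CK$. For $z,z'\in B_R$ at distance $l>0$,
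\[
\sum_i|D^kd_i(z)-D^kd_i(z')|\le CK\Big(\sum_{\eps_i\ge l}l\,\eps_i^{\theta-1}+\sum_{\eps_i<l}\eps_i^\theta\Big)\le CKl^\theta .
\]
The derivatives of $g_{\eps_0}$ up to order $k+1$ are bounded by $CK$ on $B_R$, and the lemma follows. \qed

\end{document}
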